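\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Argmin}{Argmin}

\begin{document}

\title[Optimal complexity of proximal methods]{The Optimal Complexity of Proximal Methods for Weakly Convex Quasi-convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the proximal point algorithm finds an almost critical point of a function that is lower semicontinuous, weakly convex and quasi-convex. In Hilbert spaces, and in all Hadamard spaces with curvature bounded below, $N$ steps produce a point of slope $O(1/(\sqrt N\log N))$, with a constant independent of the dimension. In infinite-dimensional Hilbert spaces this order is optimal among all deterministic or randomized methods that evaluate $N$ resolvents, so the algorithm cannot be accelerated. Without a lower curvature bound, the exact worst-case order of the algorithm is $1/\sqrt N$, already on surfaces.
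\end{abstract}

\maketitle

\section{Introduction}

Quasi-convex functions share with convex functions the convexity of their sub-level sets. This property is meaningful in any geodesic space, in particular in Hadamard spaces, which include Hilbert spaces and Hadamard manifolds. A quasi-convex function may, however, have critical points that are not minimum points. A local method should therefore be judged by how quickly it finds a point of small slope.

The proximal point algorithm goes back to Martinet \cite{mar} and Rockafellar \cite{roc}. Ferreira and Oliveira \cite{fo} carried it to Hadamard manifolds, and Ba\v c\'ak \cite{bac} to Hadamard spaces. Quasi-convex objectives were treated by Goudou and Munier \cite{gm} in Hilbert spaces and by Papa Quiroz and Oliveira \cite{pqo} on Hadamard manifolds. Khatibzadeh and Mohebbi \cite{km} studied the algorithm in Hadamard spaces for functions that are both quasi-convex and $\alpha$-weakly convex. In their class every proximal subproblem with parameter $\lambda<1/(2\alpha)$ is strongly convex, while no smoothness or Lipschitz bound is needed and convex constraints are allowed. They obtain a rate only under strong quasi-convexity, where Pischke \cite{pis} later proved linear convergence.

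For convex functions on Euclidean spaces, the slope after $N$ steps of fixed size has worst-case order $1/N$ (see Gu and Yang \cite{gy}), and G\"uler \cite{gul} showed how to accelerate the algorithm. For quasi-convex functions on $\mathbb R^n$, the order $1/N$ for the best iterate follows from the length estimate of Daniilidis, David, Durand-Cartagena and Lemenant \cite{dddl}, but with a constant depending on $n$. Independently of the dimension, the usual descent inequality gives $1/\sqrt N$. Without quasi-convexity, lower bounds are due to Carmon, Duchi, Hinder and Sidford \cite{cdhs} for smooth functions and to Li and Pan \cite{lp} for subgradient methods on weakly convex functions. To our knowledge, it was not known whether quasi-convexity improves the dimension-free order $1/\sqrt N$ in the class of \cite{km}. Nor was it known whether inertia or relaxation, as used for instance in \cite{dp}, can help in this class.

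Our aim is to answer both questions. Suppose that a minimum point lies within distance $D$ of the starting point. We prove that the smallest slope which any method can guarantee with $N$ resolvent evaluations in an infinite-dimensional Hilbert space is, up to absolute constants,
\[
\frac{\alpha D}{\sqrt N\,\log (N+1)},
\]
and that the plain proximal point algorithm attains it. The upper bound holds in every Hadamard space of curvature at least $-\kappa$, with a constant depending only on $\kappa D^2$. Over all Hadamard spaces, the exact worst-case order of the algorithm is $\alpha D/\sqrt N$.

Section 2 contains the geometric facts that we need. In Section 3 we prove the upper bound (Theorem \ref{upper}) by means of an entropy inequality for the successive decreases of the objective. Section 4 gives the lower bound for all methods (Theorem \ref{lower}) and the example on surfaces (Theorem \ref{surface}). The former applies the resisting oracle of Nemirovski and Yudin \cite{ny}, in the zero-chain form of \cite{cdhs}, to a new hard function. The latter also shows that an estimate used in \cite{km} fails in curved spaces. In Section 5 we give a proof of the main convergence theorem of \cite{km} that avoids this estimate.

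\section{Preliminaries and Basic Facts}

Let $X$ be a Hadamard space, that is, a complete CAT(0) space. We write $(1-t)x\oplus ty$ for the point of the geodesic $[x,y]$ at distance $td(x,y)$ from $x$, and $\angle_x(y,p)$ for the Alexandrov angle. The following inequalities are standard \cite[Part II]{bh}:
\begin{gather}
d^2(p,(1-t)x\oplus ty)\le(1-t)d^2(p,x)+td^2(p,y)-t(1-t)d^2(x,y),\label{cn}\\
d\big((1-t)x\oplus ty,(1-t)x\oplus tz\big)\le t\,d(y,z),\label{bus}\\
d^2(y,p)\ge d^2(x,y)+d^2(x,p)-2d(x,y)d(x,p)\cos\angle_x(y,p).\label{cos}
\end{gather}
The last term of \eqref{cos} is read as $0$ if $x\in\{y,p\}$. We also use the Cauchy--Schwarz inequality for the quasi-linearization of Berg and Nikolaev \cite{bn}:
\begin{equation}\label{cs}
d^2(y,u)+d^2(p,v)-d^2(y,v)-d^2(p,u)\le2d(y,p)d(u,v).
\end{equation}

\begin{definition}
A convex set $\Omega\subset X$ has \emph{distortion at most} $\Lambda\ge1$ iff for all $x,y,p\in\Omega$ the left side of \eqref{cos} is at most $\Lambda^2$ times its right side.
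\end{definition}

In a Hilbert space we can take $\Lambda=1$. If $X$ has curvature at least $-\kappa$ in the sense of Alexandrov, then a convex set of diameter at most $\rho$ has distortion at most $\sinh(\sqrt\kappa\rho)/(\sqrt\kappa\rho)$. This follows from Toponogov's hinge comparison \cite{bgp}, because that number is the Lipschitz constant of the exponential map of the model plane on the disc of radius $\rho$.

\begin{lemma}\label{geom}
Suppose that $\Omega$ has distortion at most $\Lambda$. Let $y,p\in\Omega$ and $L=d^2(y,\cdot)-d^2(p,\cdot)$. Then $L$ is $2d(y,p)$-Lipschitz. Moreover, if $x\in\Omega$, $L(x)\ge0$ and $w\in[0,1]$, then
\[
L((1-w)x\oplus wy)\le L(x)-w\Lambda^{-2}d^2(y,p).
\]
\end{lemma}

\begin{proof}
The first assertion is \eqref{cs}. Put $a=d(x,y)$, $b=d(x,p)\le a$ and $\theta=\angle_x(y,p)$. By \eqref{cos},
\begin{align*}
L((1-w)x\oplus wy)&\le(1-w)^2a^2-(w^2a^2+b^2-2wab\cos\theta)\\
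&=L(x)-w(2a^2-2ab\cos\theta).
\end{align*}
Finally, $2a^2-2ab\cos\theta\ge a^2+b^2-2ab\cos\theta\ge\Lambda^{-2}d^2(y,p)$.
\end{proof}

\begin{definition}
Let $\alpha>0$. A function $f:X\to\,]-\infty,+\infty]$ is \emph{quasi-convex} iff its sub-level sets are convex. It is \emph{$\alpha$-weakly convex} iff
\[
f((1-t)x\oplus ty)\le(1-t)f(x)+tf(y)+\alpha t(1-t)d^2(x,y)
\]
for all $x,y\in X$ and $0<t<1$. We denote by $\mathcal F_\alpha(X)$ the class of proper, lower semicontinuous functions with both properties and with $\Argmin f\ne\varnothing$. The \emph{slope} of $f$ is
\[
|\partial f|(x)=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{d(x,y)}
\]
if $f(x)<+\infty$, and is $+\infty$ otherwise. A point of slope zero is \emph{critical}.
\end{definition}

In a Hilbert space, $\alpha$-weak convexity means that $f+\alpha\|\cdot\|^2$ is convex. For $f\in\mathcal F_\alpha(X)$ and $0<\lambda<1/(2\alpha)$, the function $f+\frac1{2\lambda}d^2(x,\cdot)$ is lower semicontinuous and strongly convex. Its unique minimum point is the \emph{resolvent} $J_\lambda x$. The proximal point algorithm is
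\begin{equation}\label{ppa}
x_k=J_{\lambda_k}x_{k-1},\qquad 0<\lambda_k<\frac1{2\alpha},\quad k\ge1.
\end{equation}
We put $T_k=\lambda_1+\dots+\lambda_k$, $T_0=0$ and $g_k=d(x_{k-1},x_k)/\lambda_k$. Parts (i) and (ii) of the next lemma are essentially in \cite[Section 3]{km}.

\begin{lemma}\label{basic}
Let $f\in\mathcal F_\alpha(X)$ and let $\{x_k\}$ be given by \eqref{ppa}.
\begin{enumerate}
\item[(i)] $|\partial f|(x_k)\le g_k$ and $f(x_{k-1})-f(x_k)\ge\lambda_kg_k^2/2$.
\item[(ii)] If $f(z)\le f(x_k)$, then $d^2(x_k,z)+d^2(x_k,x_{k-1})\le d^2(x_{k-1},z)$.
\item[(iii)] If $a<c$ and $f(z)\le f(x_c)$, then
\[
f(x_c)-f(z)\le\Big(\alpha+\frac1{2(T_c-T_a)}\Big)d^2(x_a,z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For every $y\in X$,
\[
2\lambda_k(f(x_k)-f(y))\le d^2(x_{k-1},y)-d^2(x_{k-1},x_k).
\]
Letting $y\to x_k$ and taking $y=x_{k-1}$ give the two parts of (i). Next take $y=(1-t)x_k\oplus tz$, apply \eqref{cn}, divide by $t$ and let $t\to0$. Estimating $f(y)$ by quasi-convexity yields (ii). Estimating it by weak convexity yields
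\[
\lambda_k(f(x_k)-f(z))\le\alpha\lambda_kd^2(x_k,z)+\tfrac12\big(d^2(x_{k-1},z)-d^2(x_k,z)\big).
\]
Sum this over $a<k\le c$. Since $f(x_k)\ge f(x_c)$ and $d(x_k,z)\le d(x_a,z)$ in that range, (iii) follows.
\end{proof}

\section{Rate of the Proximal Point Algorithm}

In this section $f\in\mathcal F_\alpha(X)$, the sequence $\{x_k\}$ is given by \eqref{ppa}, and $x^*\in\Argmin f$ satisfies $d(x_0,x^*)\le D$. Let $\Omega$ be the closed ball with center $x^*$ and radius $D$. By Lemma \ref{basic}(ii), it contains the whole sequence. We begin with the standard descent estimate.

\begin{proposition}\label{general}
In every Hadamard space,
\[
\min_{1\le k\le N}g_k\le\frac{D\sqrt{9+6\alpha T_N}}{T_N}.
\]
\end{proposition}

\begin{proof}
Write $T=T_N$ and $\varepsilon=\min_{k\le N}g_k$. Let $c$ be the first index with $T_c\ge T/3$. If $\lambda_c\ge T/3$, then Lemma \ref{basic}(ii) gives $\varepsilon\le D/\lambda_c\le3D/T$. Otherwise $T-T_c\ge T/3$, and parts (i) and (iii) give
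\[
\frac{\varepsilon^2T}6\le f(x_c)-f(x^*)\le\Big(\alpha+\frac3{2T}\Big)D^2.\qedhere
\]
\end{proof}

The next lemma is where the two convexity assumptions interact. Suppose that moving from $y$ to $p$ brings us closer to every point whose value is at most $f(p)$. The lemma estimates how much more progress this move makes towards points of much smaller value.

\begin{lemma}\label{gain}
Suppose that $\Omega$ has distortion at most $\Lambda$. Let $y,p,z\in\Omega$ satisfy $f(z)\le f(p)\le f(y)<+\infty$, and put $u=f(y)-f(z)$ and
\[
H(t)=\inf\{d^2(y,x)-d^2(p,x):\ x\in\Omega,\ f(x)\le t\}.
\]
Assume that $H(f(p))\ge0$, and that $q,w\in[0,1]$ satisfy
\[
f(y)-f(p)\le qu/2,\qquad 2\alpha w^2d^2(y,z)\le u.
\]
Then
\[
H(f(z))\ge H(f(p))+w\big(\Lambda^{-2}d^2(y,p)-2q\,d(y,p)d(y,z)\big).
\]
\end{lemma}

\begin{proof}
Let $L=d^2(y,\cdot)-d^2(p,\cdot)$ and take $x\in\Omega$ with $f(x)\le f(z)$. Then $L(x)\ge0$. Consider the following points of $\Omega$:
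\[
y'=(1-w)x\oplus wy,\qquad z'=(1-w)x\oplus wz,\qquad x'=(1-q)y'\oplus qz'.
\]
Quasi-convexity gives $f(y')\le f(y)$ and $f(z')\le f(z)$, and \eqref{bus} gives $d(y',z')\le wd(y,z)$. By weak convexity,
\[
f(x')\le f(y)-qu+\alpha qw^2d^2(y,z)\le f(y)-qu/2\le f(p).
\]
Since $d(x',y')\le qwd(y,z)$, both assertions of Lemma \ref{geom} together give
\[
H(f(p))\le L(x')\le L(x)-w\Lambda^{-2}d^2(y,p)+2qw\,d(y,p)d(y,z).
\]
Take the infimum over $x$.
\end{proof}

Applying this lemma at every scale of function values gives the following entropy inequality. Terms with $\delta_j=0$ are read as zero.

\begin{theorem}\label{entropy}
Suppose that $\Omega$ has distortion at most $\Lambda$. Let $k_0<\dots<k_n$ satisfy $T_{k_j}-T_{k_{j-1}}\ge1/(2\alpha)$ for all $j$. Put $y_j=x_{k_j}$ and $\delta_j=f(y_{j-1})-f(y_j)$. Then
\[
\sum_{j=2}^n\delta_j\log^2\frac{\delta_2+\dots+\delta_n}{\delta_j}\le C_0\,\alpha\,d^2(y_0,y_n),
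\]
where $C_0$ depends only on $\Lambda$.
\end{theorem}

\begin{proof}
Replacing $f$ by $f/(2\alpha)$ and $\lambda_k$ by $2\alpha\lambda_k$, we may assume that $\alpha=1/2$. Put $\eta=1/(8\Lambda^2)$. Choose an integer $K\ge2$ and then a number $M>0$, both depending only on $\Lambda$, such that
\begin{equation}\label{const}
\Lambda^2(5+4\log K)\le\sqrt K/4,\qquad (K+1)(6\sqrt M+3)\le\eta M/2.
\end{equation}
For an interval of indices $I=[a,b]$ with $0\le a<b\le n$, define
\begin{gather*}
r_I=d(y_a,y_b),\qquad m_I=f(y_{a+1})-f(y_b),\qquad E_I=\sum_{j=a+2}^b\delta_j\log^2\frac{m_I}{\delta_j},\\
H_I(t)=\inf\{d^2(y_a,x)-d^2(y_b,x):\ x\in\Omega,\ f(x)\le t\},\\
\Psi_I=H_I(f(y_b))+\eta\sqrt{m_I}\,r_I.
\end{gather*}
Lemma \ref{basic}(iii) gives $m_I\le r_I^2$. Lemma \ref{basic}(ii) and the choice $x=y_b$ give $0\le H_I(f(y_b))\le r_I^2$. Hence $0\le\Psi_I\le2r_I^2$, and it suffices to prove
\begin{equation}\label{claim}
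E_I\le M\Psi_I.
\end{equation}
We use induction on $b-a$, and write $m=m_I$, $r=r_I$. If $m=0$, in particular if $b=a+1$, there is nothing to prove. So let $m>0$.

Divide the indices $j\in\{a+1,\dots,b\}$ into classes according to the value of
\[
i=\big\lfloor K(f(y_j)-f(y_b))/m\big\rfloor\in\{0,\dots,K\}.
\]
Each class consists of consecutive indices. If class $i$ has at least two elements, call it $I_i=[a_i,b_i]$, and write $r_i,m_i,E_i,\Psi_i$ for its quantities. Sums over $i$ below run over these classes. Each $I_i$ is shorter than $I$, and
\[
m_i\le f(y_{a_i})-f(y_{b_i})\le m/K.
\]
By Lemma \ref{basic}(ii), $d(y_j,y_b)\le r$ for $a\le j\le b$. Thus $r_i\le2r$. If $I_0$ is defined, then $b_0=b$ and $r_0\le r$.

\emph{Step 1.} We show that
\begin{equation}\label{super}
\Psi_I\ge\sum_i\Psi_i+\frac\eta2\sqrt m\,r.
\end{equation}
If $f(x)\le f(y_b)$, then $d^2(y_a,x)-d^2(y_b,x)$ is the sum of the nonnegative terms $d^2(y_{j-1},x)-d^2(y_j,x)$, $a<j\le b$. Therefore $H_I(f(y_b))\ge\sum_iH_{I_i}(f(y_b))$. Setting
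\[
G_i=H_{I_i}(f(y_b))-H_{I_i}(f(y_{b_i}))\ge0,
\]
we obtain
\begin{equation}\label{deficit}
\Psi_I-\sum_i\Psi_i\ge\eta\sqrt m\,r-\sum_i\big(\eta\sqrt{m/K}\,r_i-G_i\big).
\end{equation}
For $i\ge2$, apply Lemma \ref{gain} with
\[
y=y_{a_i},\quad p=y_{b_i},\quad z=y_b,\quad q=\frac2i,\quad w=\frac{\sqrt{im/K}}{r}.
\]
Its hypotheses hold because $u\ge im/K$, $d(y,z)\le r$ and $m\le r^2$. It gives
\[
G_i\ge\sqrt{m/K}\;r_i\Big(\frac{\sqrt i\,r_i}{\Lambda^2r}-\frac4{\sqrt i}\Big).
\]
So the $i$th term of the last sum in \eqref{deficit} can be positive only if
\[
r_i\le\Lambda^2r\Big(\frac\eta{\sqrt i}+\frac4i\Big).
\]
For $i=1$ this inequality always holds, and for $i=0$ we have $r_0\le r$. Since $G_i\ge0$, that sum is at most
\[
\frac{\eta\sqrt m\,r}{\sqrt K}\Big(1+2\eta\Lambda^2\sqrt K+4\Lambda^2(1+\log K)\Big)\le\frac\eta2\sqrt m\,r,
\]
by the choice of $\eta$ and $K$. This proves \eqref{super}.

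\emph{Step 2.} We have $t\log^2(m/t)\le m$ for $0\le t\le m$. Splitting $\log(m/\delta_j)$ as $\log(m_i/\delta_j)+\log(m/m_i)$ and using Minkowski's inequality, we get
\[
\sum_{j=a_i+2}^{b_i}\delta_j\log^2\frac m{\delta_j}\le\big(\sqrt{E_i}+\sqrt m\big)^2.
\]
These sums contain all terms of $E_I$ except at most two from each of the $K+1$ classes, and each omitted term is at most $m$. Hence
\[
E_I\le\sum_iE_i+2\sqrt m\sum_i\sqrt{E_i}+3(K+1)m.
\]
By induction, $E_i\le M\Psi_i\le8Mr^2$. Using $m\le\sqrt m\,r$, \eqref{const} and \eqref{super}, we conclude that
\[
E_I\le M\sum_i\Psi_i+(K+1)(6\sqrt M+3)\sqrt m\,r\le M\Psi_I.
\]
This proves \eqref{claim}, and the theorem follows with $C_0=4M$.
\end{proof}

\begin{theorem}\label{upper}
If $\Omega$ has distortion at most $\Lambda$, then for every $N\ge1$,
\[
\min_{1\le k\le N}|\partial f|(x_k)\le\min_{1\le k\le N}g_k\le\frac{C\sqrt\alpha\,D}{\sqrt{T_N}\,\log\big(1+\sqrt{\alpha T_N}\big)},
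\]
where $C$ depends only on $\Lambda$. In particular, $C$ is an absolute constant in Hilbert spaces, and it depends only on $\kappa D^2$ if $X$ has curvature at least $-\kappa$.
\end{theorem}

\begin{proof}
Write $T=T_N$ and $\varepsilon=\min_{k\le N}g_k$. We may assume $\varepsilon>0$. If $\alpha T\le16$, Proposition \ref{general} gives $\varepsilon\le11D/T$. This suffices because $\log(1+\sqrt{\alpha T})\le\sqrt{\alpha T}$.

Let $\alpha T>16$. Put $k_0=0$, and let $k_j$ be the first index with $T_{k_j}-T_{k_{j-1}}\ge1/(2\alpha)$. These differences are less than $1/\alpha$, so $k_j$ is defined and at most $N$ for $j\le n:=\lfloor\alpha T\rfloor$. In the notation of Theorem \ref{entropy}, Lemma \ref{basic}(i) gives $\delta_j\ge\varepsilon^2/(4\alpha)$. Put $\nu=(n-1)/2$. At least $\nu$ of the numbers $\delta_2,\dots,\delta_n$ do not exceed $(\delta_2+\dots+\delta_n)/\nu$. Therefore
\[
\nu\,\frac{\varepsilon^2}{4\alpha}\log^2\nu\le C_0\alpha\,d^2(y_0,y_n)\le4C_0\alpha D^2.
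\]
Since $\nu\ge(\alpha T-2)/2\ge\max\{\alpha T/4,\,1+\sqrt{\alpha T}\}$, the result follows.
\end{proof}

As $\alpha\to0$, the bound becomes $CD/T_N$, which is the order known for convex functions.

\section{Lower Bounds}

We first construct a hard function on $\mathbb R^n$. Let
\[
S=\{x\in\mathbb R^n:\ x_i\ge-\tfrac18\text{ for all }i,\quad x_j\le x_i+\tfrac14\text{ for all }i<j\}.
\]
Identify $x\in\mathbb R^n$ with the step function on $]0,+\infty[$ that equals $x_j$ on $]j-1,j]$ and vanishes for $t>n$. This identification is an isometry into $L^2$. For $x\in S$,
\begin{equation}\label{mono}
x(t')\le x(t)+\tfrac14\qquad(0<t\le t').
\end{equation}
For $i\in\{0,\dots,n\}$ and $m>0$, consider the two averages
\[
A_i(x,m)=\frac2{m^2}\int_0^m(m-t)\,x(i+t)\,dt,\qquad B_i(x,m)=\frac1m\int_0^mx(i+t)\,dt.
\]
A nonincreasing function satisfies $B_i\le A_i$. By \eqref{mono}, the nonincreasing function $t\mapsto\sup_{t'\ge t}x(t')$ lies between $x$ and $x+\frac14$. Hence $B_i\le A_i+\frac14$ on $S$, and
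\[
\frac{\partial}{\partial m}\big(A_i(x,m)-\log m\big)=\frac{2(B_i-A_i)-1}m\le-\frac1{2m}.
\]
Since $A_i(x,\cdot)$ is bounded, the equation $A_i(x,m)=\log m$ has exactly one solution $m=\mu_i(x)$ for each $x\in S$. Define
\[
F(x)=\min_{0\le i\le n}\big(i+\mu_i(x)\big),\qquad
h(x)=\begin{cases}-F(x),&x\in S,\\+\infty,&x\notin S.\end{cases}
\]
For $x\in S$ we then have
\begin{equation}\label{level}
F(x)\ge\tau\iff A_i(x,\tau-i)\ge\log(\tau-i)\ \text{ whenever }0\le i\le n,\ i<\tau.
\end{equation}

\begin{lemma}\label{class}
The function $h$ belongs to $\mathcal F_{10}(\mathbb R^n)$, is continuous on $S$, and has a minimum point of norm $2\sqrt n\log(n+1)$.
\end{lemma}

\begin{proof}
By \eqref{level}, the sub-level sets of $h$ are closed and convex. Each $\mu_i$ is continuous on $S$ by the implicit function theorem.

Fix $i$ and a segment $s\mapsto x+sv$ in $S$. The function $m(s)=\mu_i(x+sv)$ solves $G(s,m)=0$, where
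\[
G(s,m)=\int_0^m(m-t)(x+sv)(i+t)\,dt-\frac{m^2}2\log m.
\]
At a solution, with $A_i$ and $B_i$ evaluated at $(x+sv,m)$ in the first formula,
\begin{equation}\label{deriv}
-G_m=m\big(\tfrac12+A_i-B_i\big)\ge\frac m4,\qquad G_s=\frac{m^2}2A_i(v,m).
\end{equation}
The Cauchy--Schwarz inequality gives $|G_s|\le m^{3/2}\|v\|/\sqrt3$ and $|G_{sm}|\le\sqrt m\,\|v\|$. Also $G_{ss}=0$. At a solution with $m\notin\mathbb Z$, \eqref{mono} gives
\[
G_{mm}=(x+sv)(i+m)-\log m-\tfrac32\le\tfrac14-\tfrac32<0.
\]
The first derivatives of $G$ are locally Lipschitz. So $m'=-G_s/G_m$ is Lipschitz on the segment, and $|m'|\le4\sqrt{m/3}\,\|v\|$. Wherever $m(s)\notin\mathbb Z$,
\[
m''=\frac{2G_{sm}m'+G_{mm}(m')^2}{-G_m}\le\frac{32}{\sqrt3}\|v\|^2\le20\|v\|^2.
\]
On the set where $m(s)\in\mathbb Z$, we have $m'=m''=0$ almost everywhere. Thus each $\mu_i-10\|\cdot\|^2$ is concave on $S$, and so $h+10\|\cdot\|^2$ is convex.

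Since $\mu_n=1$, we have $F\le n+1$. Let every coordinate of $x$ equal $2\log(n+1)$. For $i<n$ and $m=n+1-i\ge2$,
\[
A_i(x,m)=2(1-m^{-2})\log(n+1)\ge\log m.
\]
Hence $F(x)=n+1$, and $x$ minimizes $h$.
\end{proof}

\begin{lemma}\label{slope}
If $h(x)\ge-n$, then $|\partial h|(x)\ge1/8$.
\end{lemma}

\begin{proof}
We may assume that $x\in S$. Let $\tau=F(x)\in\,]0,n]$ and $p=\lceil\tau\rceil$. Put $v_j=e^{-x_j}$ for $j\le p$ and $v_j=0$ for $j>p$. Then $v\ge0$, and $v_j\le v_i$ whenever $i<j$ and $x_j=x_i+\frac14$. So $x+sv\in S$ for small $s\ge0$.

For $j\le p$, \eqref{mono} and \eqref{level} give
\begin{equation}\label{coord}
x_j\ge A_{j-1}(x,\tau-j+1)-\tfrac14\ge\log(\tau-j+1)-\tfrac14.
\end{equation}
Using this for $j<p$, together with $x_p\ge-\frac18$, we get
\[
\|v\|^2\le e^{1/4}+e^{1/2}\sum_{l\ge1}l^{-2}<5.
\]

Let $i$ attain the minimum in the definition of $F(x)$, and put $m=\tau-i$, so that $A_i(x,m)=\log m$. By \eqref{coord}, $x(t)\ge\log(\tau-t)-\frac14$ for $0<t<\tau$. Therefore $B_i(x,m)\ge\log m-\frac54$. By Jensen's inequality, $A_i(v,m)\ge e^{-A_i(x,m)}=1/m$. Now \eqref{deriv} gives $-G_m\le7m/4$ and $G_s\ge m/2$ at $s=0$.

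Thus $\mu_i(x+sv)$ has right derivative at least $2/7$ at $s=0$ for every such $i$, and so does $F(x+sv)$. It follows that $|\partial h|(x)\ge2/(7\sqrt5)>1/8$.
\end{proof}

Let $\pi_l$ be the projection of $\mathbb R^n$ that sets all coordinates after the $l$th to zero, and let
\[
Z_l=\{z\in\mathbb R^n:\ |z_j|<\tfrac18\text{ for all }j>l\}.
\]
The next lemma shows that the resolvent $J^h_\lambda$ of $h$ uncovers at most two coordinates at a time.

\begin{lemma}\label{chain}
Let $0\le l\le n-2$, $z\in Z_l$, $\bar z=\pi_{l+2}z$ and $0<\lambda<1/20$. Then
\begin{enumerate}
\item[(i)] $h(z)=h(\bar z)>-(l+2)$ and $h(J^h_\lambda z)>-(l+2)$;
\item[(ii)] $J^h_\lambda z-z=\pi_{l+2}(J^h_\lambda\bar z-\bar z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following observation repeatedly. Let $x\in S$, and obtain $x'$ by replacing all coordinates after the $p$th by numbers in $[-\frac18,\frac18]$. Then
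\begin{equation}\label{replace}
x'\in S\qquad\text{and}\qquad\min\{F(x'),p\}=\min\{F(x),p\}.
\end{equation}
The inclusion follows from the definition of $S$. The equality holds because, for $\tau\le p$, the right side of \eqref{level} involves only the first $p$ coordinates.

In particular, $z\in S$ iff $\bar z\in S$. If they belong to $S$, then $\mu_l(z)\le e^{1/8}<2$. So $F(z)<l+2$, and $F(\bar z)=F(z)$ by \eqref{replace}.

Let $x=J^h_\lambda z$, and suppose that $m=F(x)-l\ge2$. The point
\[
x'=(x_1,\dots,x_l,z_{l+1},\dots,z_n)
\]
satisfies $F(x')\ge l$. Comparing $x$ with $x'$ in the proximal subproblem gives $\sum_{j>l}(x_j-z_j)^2\le2\lambda m\le m/10$. By \eqref{level} and the Cauchy--Schwarz inequality,
\[
\log m\le A_l(z,m)+A_l(x-z,m)\le\frac18+\frac2{\sqrt{3m}}\sqrt{\frac m{10}}<\frac12<\log2,
\]
a contradiction. This proves (i).

By (i) and \eqref{replace}, replacing $x_j$ by $z_j$ for all $j>l+2$ does not change $h(x)$. Since $x$ solves the subproblem, $x_j=z_j$ for these $j$. The same argument applies to $\bar x=J^h_\lambda\bar z$, because $\bar z\in Z_l$. Put $\zeta=z-\bar z$. By \eqref{replace} again, $h(x-\zeta)=h(x)$ and $h(\bar x+\zeta)=h(\bar x)$. So the two subproblems have the same optimal value, and uniqueness gives $x=\bar x+\zeta$. This proves (ii).
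\end{proof}

\begin{definition}
A \emph{proximal method with $N$ queries} on a Hilbert space $\mathcal H$ works as follows. For $k=1,\dots,N$, it chooses $z_k\in\mathcal H$ and $\lambda_k\in\,]0,1/(2\alpha)[$, and it receives $f(z_k)$ and $J_{\lambda_k}z_k$. It then returns a point $z_{N+1}$. All its choices are arbitrary measurable functions of the earlier answers and a random seed, and they may depend on $\alpha$, $D$ and $N$.
\end{definition}

This includes inertial, relaxed, anchored and restarted versions of \eqref{ppa}. The queries need not be bounded or lie in the span of earlier answers.

\begin{theorem}\label{lower}
Let $\mathcal H$ be infinite-dimensional, and let $\alpha,D,\sigma>0$. For every proximal method with $N$ queries there is $f\in\mathcal F_\alpha(\mathcal H)$, continuous on its domain and with a minimum point of norm at most $D$, such that with probability at least $1-\sigma$,
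\[
|\partial f|(z_{N+1})\ge\frac{\alpha D}{160\sqrt{2N+2}\,\log(2N+3)}.
\]
On the same event, this lower bound also holds for $\|z_{N+1}-J_\lambda z_{N+1}\|/\lambda$, for every $0<\lambda<1/(2\alpha)$.
\end{theorem}

\begin{proof}
Put $n=2N+2$. Assume first that $\alpha=10$ and $D=2\sqrt n\log(n+1)$. We will choose distinct members $u_1,\dots,u_n$ of a fixed orthonormal sequence in $\mathcal H$, and set $Ux=\sum_jx_ju_j$ and $f=h\circ U^*$. By Lemma \ref{class}, $f$ lies in the required class. Moreover,
\begin{equation}\label{lift}
J_\lambda z=z+U(J^h_\lambda U^*z-U^*z),\qquad|\partial f|(z)\ge|\partial h|(U^*z).
\end{equation}

Simulate the method, answering its $k$th query by
\[
h(\bar z_k)\quad\text{and}\quad z_k+U\pi_{2k}(J^h_{\lambda_k}\bar z_k-\bar z_k),\qquad\text{where }\bar z_k=\pi_{2k}U^*z_k.
\]
This answer involves only $u_1,\dots,u_{2k}$. So once $u_1,\dots,u_{2k-2}$ have been chosen, the simulated points $z_1,\dots,z_k$ are well-defined random vectors. By Bessel's inequality, their coefficients along the orthonormal sequence tend to zero for each value of the seed, hence in probability. We can therefore choose new members $u_{2k-1},u_{2k}$, independently of the seed, so that with probability at least $1-\sigma/(N+1)$,
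\[
|\langle u_j,z_i\rangle|<\tfrac18\qquad\text{for }j\in\{2k-1,2k\}\text{ and all }i\le k.
\]
Do this for $k=1,\dots,N+1$. With probability at least $1-\sigma$, we then have $U^*z_k\in Z_{2k-2}$ for all $k\le N+1$.

On this event, Lemma \ref{chain} and \eqref{lift} show that all simulated answers are the true answers for $f$. So the simulation coincides with the true run. Lemma \ref{chain}(i) with $l=n-2$ and Lemma \ref{slope} show that the slope of $f$ is at least $1/8$ at $z_{N+1}$ and at each $J_\lambda z_{N+1}$. In view of Lemma \ref{basic}(i), both assertions follow.

For general $\alpha$ and $D$, put $s=D/(2\sqrt n\log(n+1))$ and use the function $z\mapsto(\alpha s^2/10)\,h(U^*z/s)$. A parameter $\lambda<1/(2\alpha)$ corresponds to the parameter $\alpha\lambda/10<1/20$ for $h$, and slopes are multiplied by $\alpha s/10$.
\end{proof}

For deterministic methods, dimension $3N+3$ suffices: choose $u_{2k-1},u_{2k}$ orthogonal to $z_1,\dots,z_k$ and to the earlier $u_j$.

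\begin{corollary}
Let $\mathcal H$ be infinite-dimensional, and consider all $f\in\mathcal F_\alpha(\mathcal H)$ with $d(0,\Argmin f)\le D$. The smallest slope that a proximal method with $N$ queries can guarantee, either surely or with probability $1/2$, is
\[
\Theta\Big(\frac{\alpha D}{\sqrt N\,\log(N+1)}\Big).
\]
The proximal point algorithm attains this order.
\end{corollary}

\begin{proof}
Run \eqref{ppa} from $0$ with $\lambda_k=1/(4\alpha)$, and return the iterate with the least $g_k$. Apply Theorems \ref{upper} and \ref{lower}.
\end{proof}

We now show that the logarithm in Theorem \ref{upper} needs a geometric assumption. The metric below joins a nearly flat region, on which the algorithm turns slowly, to a region modeled on the Grushin metric $ds^2+s^{-2}d\tau^2$, which provides a short cut to the minimum points.

\begin{theorem}\label{surface}
Let $\alpha,D>0$, and let $\lambda_1,\dots,\lambda_N\in\,]0,1/(2\alpha)[$ satisfy $\alpha T_N\ge1$. There are a two-dimensional Hadamard manifold $X$, a continuous $f\in\mathcal F_\alpha(X)$ and a point $x_0$ with $d(x_0,\Argmin f)\le D$ such that the sequence \eqref{ppa} satisfies
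\[
|\partial f|(x_k)\ge\frac D{48}\sqrt{\frac\alpha{T_N}}\qquad(0\le k\le N).
\]
\end{theorem}

\begin{proof}
After rescaling the metric and the function, we may assume that $\alpha=1$ and $D=4$. Put $\varepsilon=1/(4\sqrt{T_N})\le1/4$. For $s\in\mathbb R$, define $\varphi(s)>0$ by $\varepsilon\varphi-1/\varphi=s$. Then $\varphi'=1/(\varepsilon+\varphi^{-2})$. Hence $\varphi$ is smooth, increasing and convex, and
\[
\varphi'\le\min\{\varphi^2,1/\varepsilon\},\qquad\varphi(s)\ge s/\varepsilon,\qquad\varphi(-1)\le1,\qquad\varphi(2)\le3/\varepsilon.
\]
Let $X$ be $\mathbb R^2$ with the metric $ds^2+\varphi(s)^2d\tau^2$. It is complete and has curvature $-\varphi''/\varphi\le0$. Put $f(s,\tau)=\max\{1-\tau,0\}$ and $x_0=(2,0)$. The path from $x_0$ through $(-1,0)$ to $(-1,1)$ shows that $d(x_0,\Argmin f)\le4$.

Along a unit speed geodesic, $\varphi^2\dot\tau$ is constant and $\ddot s=\varphi\varphi'\dot\tau^2$. So $\tau$ is monotone along it, and
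\[
|\ddot\tau|=\frac{\varphi'}{\varphi^2}\cdot2|\dot s|\,|\varphi\dot\tau|\le1.
\]
Thus $f$ is quasi-convex and $\frac12$-weakly convex. Its slope is $1/\varphi(s)$ wherever $\tau<1$.

Write $x_k=(s_k,\tau_k)$. We prove by induction that
\begin{equation}\label{orbit}
2-4\varepsilon^2T_k\le s_k\le2,\qquad\tau_k\le4\varepsilon^2T_k\qquad(k\le N).
\end{equation}
Note that $4\varepsilon^2T_k\le1/4$. Suppose that \eqref{orbit} holds for $k-1$, and put $\rho=d(x_{k-1},x_k)$. The slope at $x_{k-1}$ is at most $\varepsilon$, so Lemma \ref{basic}(i) and weak convexity give
\[
\frac{\rho^2}{2\lambda_k}\le f(x_{k-1})-f(x_k)\le\varepsilon\rho+\frac{\rho^2}2.
\]
As $\lambda_k<1/2$, we get $\rho\le4\lambda_k\varepsilon\le1/2$. Hence $[x_{k-1},x_k]$ lies in $\{s\ge1\}$, where $\varphi\ge1/\varepsilon\ge\varphi'$. It follows that
\[
\tau_k-\tau_{k-1}\le\varepsilon\rho\le4\lambda_k\varepsilon^2.
\]
In particular, $f$ is smooth near $x_k$, and $\exp_{x_k}^{-1}x_{k-1}=\lambda_k\nabla f(x_k)$. So the geodesic from $x_k$ to $x_{k-1}$ starts with $\dot s=0$. Along it, $0\le\ddot s\le\varphi'/\varphi\le1$. Therefore
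\[
0\le s_{k-1}-s_k\le\rho^2/2\le4\lambda_k\varepsilon^2.
\]
This proves \eqref{orbit}. Consequently $|\partial f|(x_k)\ge1/\varphi(2)\ge1/(12\sqrt{T_N})$.
\end{proof}

Thus Proposition \ref{general} gives the exact worst-case order of \eqref{ppa} over all Hadamard spaces when $\alpha T_N\ge1$. By Theorem \ref{lower}, no other proximal method can improve on $\alpha D/\sqrt N$ over these spaces by more than a factor of order $\log N$. We do not know whether some method gains this full factor.

\section{The Limit of the Sequence}

The proofs of \cite[Theorem 3.4 and Corollary 3.5]{km} use the estimate
\[
r\,d(x_k,x_{k-1})\le d^2(x_{k-1},\tilde x)-d^2(x_k,\tilde x),
\]
where $f\le f(x_k)$ on the ball with center $\tilde x$ and radius $r$. It is valid in Hilbert spaces, but not on the surfaces above. There the ball with center $\tilde x=(-1,2)$ and radius $1/2$ consists of minimum points, since $\varphi(-3/2)\ge1/2$. Also $d(x_0,\tilde x)\le5$. So the estimate would bound $\sum_{k\le N}d(x_k,x_{k-1})$ by $50$, whereas this sum is at least $\sqrt{T_N}/12$.

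The conclusion of \cite[Theorem 3.4]{km} is nevertheless true for \eqref{ppa}, even without continuity. Recall that a bounded sequence \emph{$\Delta$-converges} to $\bar x$ iff $\bar x$ minimizes $\limsup_jd(x_{k_j},\cdot)$ for every subsequence $\{x_{k_j}\}$. The second assertion below is a version of the alternative of Goudou and Munier \cite{gm}.

\begin{proposition}
Let $X$ be any Hadamard space, let $f\in\mathcal F_\alpha(X)$, and suppose that $\sum_k\lambda_k=+\infty$. Then the sequence \eqref{ppa} $\Delta$-converges to a critical point $\bar x$, and $f(x_k)\to f(\bar x)$.

Suppose also that the balls of $X$ have finite distortion. If $\bar x\notin\Argmin f$, or if $\Argmin f$ has nonempty interior, then the convergence is strong.
\end{proposition}

\begin{proof}
Let $\ell=\lim f(x_k)$ and $C=\{f\le\ell\}$. For $z\in C$, the distances $d(x_k,z)$ decrease to a limit $R(z)$. Every $\Delta$-cluster point lies in each closed convex set $\{f\le f(x_k)\}$, and hence in $C$. As in \cite[Theorem 3.6]{km}, Opial's lemma shows that $\{x_k\}$ $\Delta$-converges to some $\bar x\in C$. This point minimizes $R$ on $C$. The first assertion will follow from
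\begin{equation}\label{crit}
f(z)\ge\ell-\alpha d^2(z,\bar x)\qquad(z\in X).
\end{equation}
It is enough to consider $z\in C$. If $R(\bar x)=0$, let $c\to\infty$ and then $a\to\infty$ in Lemma \ref{basic}(iii).

Suppose that $R(\bar x)>0$. Put $t_0=1-R(\bar x)/R(z)\in[0,1[$ and $z_k(t)=(1-t)z\oplus tx_k$. If $z_k(t)\in C$, then
\[
R(\bar x)\le R(z_k(t))\le d(x_k,z_k(t))=(1-t)d(x_k,z).
\]
For $t>t_0$ this fails for all large $k$, so that $\ell<f(z_k(t))\le f(x_k)$. The function
\[
\phi(t)=\limsup_kf(z_k(t))+\alpha R(z)^2t^2
\]
is convex on $[0,1]$, and it therefore equals $\ell+\alpha R(z)^2t^2$ on $]t_0,1]$. Its tangent lines at $t\downarrow t_0$ give $f(z)=\phi(0)\ge\ell-\alpha R(z)^2t_0^2$. Since $R(z)t_0=R(z)-R(\bar x)\le d(z,\bar x)$, we obtain \eqref{crit}.

For the second assertion, choose $z\in\Argmin f$, in the interior of this set if possible. There is $t\in\,]0,1[$ with $z_k(t)\in C$ for all $k\ge1$. This is clear for an interior point, and it follows from weak convexity if $f(z)<\ell$. We may assume that $R(z)>0$. For $j\ge k$, Lemma \ref{basic}(ii) gives $d(x_j,z_k(t))\le(1-t)d(x_k,z)$. Hence, by \eqref{cos},
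\[
\cos\angle_z(x_j,x_k)\ge\frac{d^2(x_j,z)-(1-2t)d^2(x_k,z)}{2t\,d(x_j,z)d(x_k,z)}\longrightarrow1\qquad(j\ge k\to\infty).
\]
Finite distortion now shows that $\{x_k\}$ is a Cauchy sequence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bac} M. Ba\v c\'ak, The proximal point algorithm in metric spaces, Israel J. Math. 194 (2013), 689--701.

\bibitem{bn} I. D. Berg and I. G. Nikolaev, Quasilinearization and curvature of Aleksandrov spaces, Geom. Dedicata 133 (2008), 195--218.

\bibitem{bh} M. R. Bridson and A. Haefliger, Metric Spaces of Non-positive Curvature, Springer, Berlin, 1999.

\bibitem{bgp} Yu. Burago, M. Gromov and G. Perelman, A. D. Alexandrov spaces with curvature bounded below, Russian Math. Surveys 47 (1992), no. 2, 1--58.

\bibitem{cdhs} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020), 71--120.

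\bibitem{dddl} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015), 1211--1239.

\bibitem{dp} L. M. Despr\'es and N. Pischke, A relaxed-inertial proximal point algorithm for strongly quasiconvex equilibrium problems on Hadamard manifolds, arXiv:2607.19164.

\bibitem{fo} O. P. Ferreira and P. R. Oliveira, Proximal point algorithm on Riemannian manifolds, Optimization 51 (2002), 257--270.

\bibitem{gm} X. Goudou and J. Munier, The gradient and heavy ball with friction dynamical systems: the quasiconvex case, Math. Program. 116 (2009), 173--191.

\bibitem{gy} G. Gu and J. Yang, Tight convergence rate in subgradient norm of the proximal point algorithm, arXiv:2301.03175.

\bibitem{gul} O. G\"uler, New proximal point algorithms for convex minimization, SIAM J. Optim. 2 (1992), 649--664.

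\bibitem{km} H. Khatibzadeh and V. Mohebbi, Proximal point algorithm for quasi-convex minimization problems in metric spaces, arXiv:1611.01830.

\bibitem{lp} J. Li and S. Pan, Optimal oracle complexity for weakly convex optimization, arXiv:2608.03246.

\bibitem{mar} B. Martinet, R\'egularisation d'in\'equations variationnelles par approximations successives, Rev. Fran\c caise Informat. Recherche Op\'erationnelle 4 (1970), 154--158.

\bibitem{ny} A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

\bibitem{pqo} E. A. Papa Quiroz and P. R. Oliveira, Proximal point methods for quasiconvex and convex functions with Bregman distances on Hadamard manifolds, J. Convex Anal. 16 (2009), 49--69.

\bibitem{pis} N. Pischke, On the proximal point algorithm for strongly quasiconvex functions in Hadamard spaces, arXiv:2411.06910.

\bibitem{roc} R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.

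\end{thebibliography}

\end{document}
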